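# Prior-Free Peer Grading with Log-Concave Errors: Bounded Losses Elicit Only Rankings from Three Submissions, and Grades up to Affine Maps from Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A peer grading system that asks for numerical grades should give students a reason to get the numbers right, and not just their order. De Alfaro, Shavlovsky and Polychronopoulos proposed an unsupervised scheme for this purpose, and analyzed it against two families of deviations. We consider all the strategies of their model, in which a student applies one rule separately to each submission. We assume i.i.d. qualities whose support is an interval, and independent additive errors with strictly log-concave densities that may differ between students. The scheme knows none of these distributions.

We construct a bounded loss, for three or more students who review the same four submissions, whose expectation is minimized exactly when the students are truthful up to a common nonzero scale factor and individual offsets. We then prove that four is optimal. If a bounded loss depends on three submissions and makes truthful grading an equilibrium for all these distributions, then a student with truthful peers can apply any smooth distortion with positive derivative at no cost. Finally, a bounded loss that has this equilibrium property and is continuous in the grades cannot pay for any reviewing effort, however many submissions it uses.

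## 1 Introduction

Students who are rewarded for agreeing with each other can agree without reading anything, by giving every submission the top grade. Asking for rankings removes this option, but a ranking cannot say whether two submissions are close in quality or far apart. De Alfaro, Shavlovsky and Polychronopoulos [1] report that their students objected to rankings for this reason, and they study incentives for numerical grades instead.

Their unsupervised scheme charges a student for disagreeing with her peers, and credits her for the variance of the grades. They prove that truthful grading beats two kinds of behavior: adding noise to the true grade, and adding noise to a constant. Their model also lets a student stretch the grading scale, compress it, or be lenient only with weak work. As we show in Section 3, their scheme does not withstand these deviations.

In this paper we ask whether any scheme does, and how many submissions it needs. The number matters, because a student reviews only about five submissions in the classes described in [1]. We assume that qualities range over an interval, that students observe them with additive, strictly log-concave errors, and that each student applies the same rule separately to every submission.

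Our first result is a scheme for panels of at least three students who review the same four submissions. Its loss is bounded and uses no knowledge of the distributions. Truthful grading minimizes the expected loss over all strategy profiles, and the only other minimizers apply a common scale factor and individual offsets. If the errors are unbiased and the mean and variance of the qualities are known, two additional polynomial terms leave only the truth and its mirror image. No unsupervised scheme can always separate these two. The idea is to use the students' errors as a ruler. Errors have the same distribution at all qualities, and a nonlinear distortion destroys this property.

Our main result is that three submissions do not suffice. Consider any bounded loss on three submissions for which truthful grading is an equilibrium whatever the distributions. We prove that, with truthful peers, it is sensitive only to the *order* of a student's grades, apart from a set of grade vectors of measure zero. She can move all her grades as close to the maximum as she likes without penalty. This holds for any number of reviewers per submission.

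Our last result concerns bounded continuous losses, such as that of [1] on a bounded grade range. If truthful grading is always an equilibrium of such a loss, then precision earns nothing, and any positive reviewing cost makes it better not to read. This holds for any number of submissions, even if the mean and variance of the qualities are known.

## 2 Related Work

The supervised schemes of [1] are developed further in [2], and spot checking is compared with peer prediction in [3]. These works rely on trusted grades, which our scheme does not use.

Multi-task peer prediction was introduced for binary signals by Dasgupta and Ghosh [4], and extended to finite alphabets in [5, 6]. Kong's determinant mechanism [7] is exactly truthful without knowledge of the prior, using twice as many tasks as there are signal values. The number of tasks needed for finite alphabets is studied in [8, 9], and general conditions for elicitability in [10]. The task count of [7] is infinite for real-valued grades, and the mechanism pays equally for every permutation of the labels, so it cannot fix a numerical scale.

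Schoenebeck and Yu [11] handle continuous signals under much more general priors than ours. When the prior is unknown, their guarantee is approximate, needs more tasks as the tolerance shrinks, and makes an exception for bijective relabelings. Mechanisms for Gaussian signals appear in [12]. Frongillo, Kash and Monroe [13] show that rounding real signals to a few labels generally breaks the incentives of discrete mechanisms. Our guarantee is exact, holds for a nonparametric family, and makes an exception only for affine maps.

Chen, Feng, Schoenebeck and Yu [14] elicit rankings and top sets by rewarding ordinal agreement. One part of our loss does the same, using Kendall's rank correlation. Its analysis is a standard total positivity argument [15], and we claim no novelty for it. Our contribution is the passage from ranks to numbers, and the exact number of submissions this requires. Su [16] shows that truthfulness forces pairwise comparisons in a different model, where authors report on their own work.

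Measuring a scale by the dispersion of judgments goes back to Thurstone [17]. Our identification argument follows the method of Kotlarski's lemma [18], and our test statistic is the kernel two-sample statistic of [19]. Treating an expected loss as a polynomial in the distribution, in order to bound the number of observations, is an idea used in [20].

## 3 Problem Setting

Submission $i$ has a quality $q_i\in[0,M]$. A student $u$ who reviews it obtains the estimate $s_{iu}=q_i+\varepsilon_{iu}$, and reports a grade $g_{iu}\in\mathbb R$. All qualities and errors are independent.

**Definition 1.** An *instance* consists of:

- a common distribution $Q$ of the qualities, whose support is an interval $[q_-,q_+]$ with $q_-<q_+$;
- for each student $u$, a density $n_u$ of her errors, which is positive and strictly log-concave on an open interval $E_u$, and zero elsewhere.

Gaussian, logistic and truncated Gaussian errors are examples. Students may differ in bias and in precision. The estimates of $u$ have positive density on the open interval $\Sigma_u=(q_-,q_+)+E_u$, and lie in it almost surely.

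### 3.1 Admissible Grading Strategies

A strategy is *admissible* if $g_{iu}=f_u(s_{iu},\xi_{iu})$, where the $\xi_{iu}$ are i.i.d. private random seeds, and $f_u$ is measurable and grows at most linearly in $s$ for each $\xi$. This includes the strategies $f(s)+\xi$ of [1]. We identify strategies that produce the same grades almost surely.

The *truthful* strategy is $g_{iu}=s_{iu}$. It is $\sigma$-truthful in the sense of [1], with $\sigma^2=\mathrm E[\varepsilon_{iu}^2]$.

### 3.2 Losses and Incentives

A *loss* is a measurable function of the grades, and each student minimizes the expectation of her loss. Best responses and equilibria refer to admissible strategies. Reviewing is free, except where we introduce a cost $C>0$ per review.

*Example.* The local loss of [1] is a student's mean squared distance from the average of her peers, minus $\gamma$ times the sample variance of her grades. Let $Q$ have mean $\mu$ and variance $\sigma_q^2$, and let the errors have mean zero and variance $\sigma_\varepsilon^2$. Against truthful peers, the strategy $g=\mu+\lambda(s-\mu)$ has expected loss

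$$(\lambda-1)^2\sigma_q^2+\lambda^2\sigma_\varepsilon^2-\gamma\lambda^2(\sigma_q^2+\sigma_\varepsilon^2)+\text{const}.$$

The derivative at $\lambda=1$ vanishes only if $\gamma=\sigma_\varepsilon^2/(\sigma_q^2+\sigma_\varepsilon^2)$. For every other $\gamma$, truthful grading is not an equilibrium. The theorems of [1] on this loss do not consider such deviations.

## 4 Grading with Four Submissions

We divide the class into *panels* of at least three students. The members of a panel review the same four submissions, numbered $1,\dots,4$, none of which is their own. The loss has two components: the first enforces the order of the grades, and the second their spacing. We analyze them in two lemmas.

### 4.1 Agreement on Order

For distinct students $u,v$, let

$$\tau_{uv}=\operatorname{sgn}(g_{1u}-g_{2u})\operatorname{sgn}(g_{1v}-g_{2v}),$$

and let $\tau^*_{uv}$ be its expectation under truthful grading.

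**Lemma 1.** *In every instance, $\tau^*_{uv}>0$, and $\mathrm E[\tau_{uv}]\le\tau^*_{uv}$ for all admissible strategies. Equality holds if and only if the grades of $u$ and $v$ are both strictly increasing functions of their estimates, or both strictly decreasing functions.*

*Proof.* Let $a(s_1,s_2)$ be the expectation of $\operatorname{sgn}(g_{1u}-g_{2u})$ given the two estimates of $u$, and define $b(t_1,t_2)$ likewise for $v$. Both functions are antisymmetric, with values in $[-1,1]$. Put

$$D_u(s,q)=n_u(s_1-q_1)\,n_u(s_2-q_2)-n_u(s_1-q_2)\,n_u(s_2-q_1).$$

Conditioning on the qualities and using antisymmetry, we obtain

$$\mathrm E[\tau_{uv}]=2\int_{q_1>q_2}\int_{s_1>s_2}\int_{t_1>t_2}a(s)\,b(t)\,D_u(s,q)\,D_v(t,q)\,dt\,ds\,dQ^2(q).$$

In this domain, $s_1-q_1$ and $s_2-q_2$ lie strictly between $s_2-q_1$ and $s_1-q_2$, and the two pairs have the same sum. By strict log-concavity, $D_u\ge0$, with strict inequality when both $s_i-q_i$ are in $E_u$. Truthful grading has $a=b=1$. This proves the two inequalities, and the sufficiency of the condition for equality.

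Suppose that equality holds. The conditions

$$s_1>s_2,\quad t_1>t_2,\quad q_+>q_1>q_2>q_-,\quad s_i-q_i\in E_u,\quad t_i-q_i\in E_v$$

define an open convex set. Let $\Omega$ be its projection on $(s,t)$. Every nonempty fiber has positive $Q^2$-measure, so $a(s)b(t)=1$ almost everywhere on $\Omega$. On each box in $\Omega$, the functions $a$ and $b$ therefore equal the same constant $\pm1$ almost everywhere. Since $\Omega$ is connected, the sign is the same throughout. We take it to be $+1$; the other case is symmetric.

Every pair $s_1>s_2$ in $\Sigma_u$ occurs in $\Omega$. Indeed, the intervals $(s_i-E_u)\cap(q_-,q_+)$ are nonempty, and the endpoints of the first are at least those of the second. We can thus choose $q_1>q_2$ in them, and set $t_i=q_i+e$ for any $e\in E_v$. Hence $a=1$ for almost all such pairs.

Let $L(s)$ and $H(s)$ be the essential infimum and supremum of the grade of $u$ given the estimate $s$. Then $L(s_1)\ge H(s_2)$ for almost all $s_1>s_2$. For each rational $r$, the set $\{s:L(s)<r<H(s)\}$ must therefore be null, so $L=H$ almost everywhere. The grade is thus a function of the estimate. It is strictly increasing on almost all pairs, so it has a strictly increasing version. The same argument applies to $v$. ∎

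### 4.2 The Swap Test

For distinct students $u,v,w$ and submissions $i,j$, let

$$V_{ij}=(g_{iu}+g_{ju},\ \ g_{iv}+g_{ju},\ \ g_{iw},\ \ g_{jw}),$$

and let $V'_{ij}$ be the same vector with its last two coordinates exchanged. Under truthful grading, the first two coordinates depend on the qualities only through $q_i+q_j$. They give no hint of which grade of $w$ belongs to which submission. With $\rho(z)=\exp(-\|z\|^2/2)$, we test this property by

$$h_{uvw}=\rho(V_{12}-V_{34})+\rho(V'_{12}-V'_{34})-\rho(V_{12}-V'_{34})-\rho(V'_{12}-V_{34}).$$

**Lemma 2.** *In every instance, the following hold for admissible strategies.*

1. *$\mathrm E[h_{uvw}]\ge0$.*
2. *If $u,v,w$ apply affine functions with a common slope to their estimates, then $\mathrm E[h_{uvw}]=0$.*
3. *If they apply strictly monotone functions $F_u,F_v,F_w$, and $\mathrm E[h_{uvw}]=0$, then $F_u$ and $F_v$ are affine with a common slope.*

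*Proof.* The function $\rho$ is the characteristic function of a standard Gaussian vector $Z\in\mathbb R^4$. The pairs $(V_{12},V'_{12})$ and $(V_{34},V'_{34})$ are i.i.d. Writing $\varphi$ for characteristic functions, we get

$$\mathrm E[h_{uvw}]=\mathrm E\,\big|\varphi_{V_{12}}(Z)-\varphi_{V'_{12}}(Z)\big|^2 .$$

This is nonnegative, and it is zero exactly when $V_{12}$ and $V'_{12}$ have the same law. In the situation of part 2, exchanging $(q_1,\varepsilon_{1w})$ with $(q_2,\varepsilon_{2w})$ turns $V_{12}$ into $V'_{12}$, so the laws agree.

For part 3, take right-continuous versions of the three functions. Let $\varphi_u(x;q)$ be the characteristic function of $F_u(q+\varepsilon_{1u})$. It is continuous in $q$, because translation is continuous in $L^1$. Fix $x,y\in\mathbb R$. Given the qualities, the first two coordinates of $V_{12}$ have characteristic function at $(x,y)$ equal to

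$$\Psi(q_1,q_2)=\varphi_u(x;q_1)\,\varphi_v(y;q_1)\,\varphi_u(x+y;q_2).$$

Since $F_w$ is injective, the two laws still agree when the grades of $w$ are replaced by her estimates. Thus, for all $\theta\in\mathbb R^2$,

$$\hat n_w(\theta_1)\,\hat n_w(\theta_2)\int\big(\Psi(q_1,q_2)-\Psi(q_2,q_1)\big)\exp(\mathrm i\,\theta\cdot q)\,dQ^2(q)=0,$$

where $\hat n_w$ is the characteristic function of her errors. The integral vanishes near $\theta=0$. It is an entire function of $\theta$, since $Q$ has compact support, so it vanishes everywhere. By Fourier uniqueness and continuity, $\Psi$ is symmetric on $[q_-,q_+]^2$.

Now fix $q_1,q_2$. For small $x$, let $r_u(x)=\varphi_u(x;q_1)/\varphi_u(x;q_2)$, and define $r_v$ likewise. The symmetry of $\Psi$ reads

$$r_u(x)\,r_v(y)=r_u(x+y).$$

Setting $x=0$ gives $r_u=r_v$. This function is continuous, locally multiplicative, and satisfies $r_u(-x)=\overline{r_u(x)}$. Hence $r_u(x)=\exp(\mathrm i xd)$ near zero, for a real number $d=d(q_1,q_2)$.

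Log-concave densities have exponentially decaying tails, and $F_u$ grows at most linearly. The characteristic functions are therefore analytic near the real axis, and $F_u(q_1+\varepsilon_{1u})$ has the same law as $F_u(q_2+\varepsilon_{1u})+d$. Both are monotone in $\varepsilon_{1u}$ in the same direction. Comparing quantiles gives

$$F_u(q_1+e)-F_u(q_2+e)=d(q_1,q_2)\qquad\text{for all }e\in E_u .$$

Consequently, for each $s\in\Sigma_u$, the monotone function $t\mapsto F_u(s+t)-F_u(s)$ is additive near zero, and hence linear there. So $F_u$ is affine on $\Sigma_u$, with slope $d(q_1,q_2)/(q_1-q_2)$ for $q_1\ne q_2$. The same holds for $F_v$, with the same $d$. ∎

### 4.3 The Scheme

Every member of the panel receives the bounded loss

$$l_{\mathit{swap}}=\sum_{(u,v,w)}h_{uvw}-\sum_{u<v}\tau_{uv},$$

where the first sum ranges over ordered triples of distinct members.

**Theorem 1.** *In every instance, the admissible profiles that minimize $\mathrm E[l_{\mathit{swap}}]$ are exactly those of the form*

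$$g_{iu}=\lambda s_{iu}+c_u,\qquad\lambda\ne0, \tag{1}$$

*with $\lambda$ common to the panel. In particular, truthful grading is a Nash equilibrium, and no admissible profile is better for any student. The best responses to truthful peers are exactly the strategies $g_{iu}=s_{iu}+c_u$.*

*Proof.* By Lemmas 1 and 2, the expected loss is at least $-\sum_{u<v}\tau^*_{uv}$, and the profiles (1) attain this value. A minimizer must attain the bound in every term. By Lemma 1, all its strategies are strictly monotone functions. By Lemma 2, they are affine with a common slope. The other statements follow because all members have the same loss, and a truthful peer forces $\lambda=1$. ∎

A panel can still rescale its grades jointly. The knowledge of $\sigma_q^2$ assumed in [1] removes this freedom, up to sign. Fix two members $u\ne v$, let $z_{ij}=\frac12(g_{iu}-g_{ju})(g_{iv}-g_{jv})$, and put

$$l_{\mathit{scale}}=(z_{12}-\sigma_q^2)(z_{34}-\sigma_q^2),\qquad l_{\mathit{mean}}=\sum_w(g_{1w}-\mu)(g_{2w}-\mu).$$

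**Corollary 1.** *Consider admissible strategies whose grades have finite variance. If $Q$ has variance $\sigma_q^2$, the minimizers of $\mathrm E[l_{\mathit{swap}}+l_{\mathit{scale}}]$ are the profiles (1) with $\lambda=\pm1$. If also $Q$ has mean $\mu$ and the errors have mean zero, adding $l_{\mathit{mean}}$ leaves exactly two minimizers: the truthful profile, and the mirror profile $g_{iu}=2\mu-s_{iu}$.*

*Proof.* By independence across submissions, the new terms have expectations $(\operatorname{Cov}(g_{1u},g_{1v})-\sigma_q^2)^2$ and $\sum_w(\mathrm E[g_{1w}]-\mu)^2$. These are nonnegative and vanish under truthful grading. The minimizers are therefore the profiles (1) at which they vanish. At such a profile, the covariance is $\lambda^2\sigma_q^2$, and for unbiased errors the means are $\lambda\mu+c_w$. ∎

No unsupervised loss can exclude the mirror profile in all instances. When $Q$ is symmetric about $\mu$ and the errors are symmetric about zero, it produces the same distribution of grades as the truth.

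**Corollary 2.** *Suppose that each student either reviews all four submissions at total cost $4C$, or reads none. Multiply any of the three losses above by $\alpha$, where $\alpha\min_{u\ne v}\tau^*_{uv}>4C$. Then the same profiles minimize every student's expected loss plus cost.*

*Proof.* If $u$ does not read, then $\mathrm E[\tau_{uv}]=0$. Every member's expected loss exceeds the minimum by at least $\alpha\tau^*_{uv}$, while no member saves more than $4C$. ∎

## 5 Lower Bounds

In this section we fix a student $u$, and a bounded loss for her that depends on the grades of $m$ submissions. We also fix the error densities of all the other reviewers, who are truthful. They may include an instructor whose errors have a density. We may assume that $u$ grades all $m$ submissions, since the loss can ignore some of her grades.

Let $k(q;x)$ be her expected loss given the qualities $q\in[0,M]^m$ and her own grades $x\in\mathbb R^m$, averaged over the simultaneous permutations of $q$ and $x$. Under an admissible strategy the pairs $(q_i,g_{iu})$ are i.i.d., so her expected loss is $\mathrm E[k]$. The function $k$ is bounded and measurable. It is continuous in $q$, uniformly in $x$, because the law of the other reviewers' grades is continuous in total variation.

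### 5.1 A First-Order Condition

Let $W$ be the Sobolev space $W^{1,1}(\mathbb R)$, with norm $\|n\|_1+\|n'\|_1$, and let $n_0$ be the standard Gaussian density. Let $\mathcal N$ be the set of positive, strictly log-concave densities $n$ with mean zero such that $n-n_0\in C_c^\infty$. Our lower bounds need truthfulness only when the error density of $u$ is in $\mathcal N$.

**Lemma 3.** *Let $\Phi$ be a continuous $m$-linear form on $W$. If $\Phi(n,\dots,n)=0$ for all $n\in\mathcal N$, then the same holds for all $n\in W$.*

*Proof.* Let $\chi\in C_c^\infty$ have zero integral and zero first moment. Then $n_0+t\chi\in\mathcal N$ for small $|t|$. The value of the form at $n_0+t\chi$ is a polynomial in $t$, so it vanishes also at $t=1$.

Such functions $\chi$ are dense among the elements of $W$ with zero integral. Indeed, if $\beta\in C_c^\infty$ is a density, a first moment $c$ is cancelled by adding $(c/T)(\beta-\beta(\cdot-T))$, whose norm tends to zero as $T\to\infty$. The form thus vanishes whenever $\int n=1$. By homogeneity and continuity, it vanishes for all $n$. ∎

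Call a smooth function $\zeta$ a *perturbation* if it and all its derivatives are bounded. If $\nu\in W$, and $\nu_t$ is the density of the image of $\nu$ under $x\mapsto x+t\zeta(x)$, then

$$(\nu_t-\nu)/t\ \longrightarrow\ -(\zeta\nu)'\quad\text{in }L^1\text{ as }t\to0. \tag{2}$$

This follows from the change of variables formula for $\nu\in C_c^\infty$. It extends to $W$ by density, since $\|\nu_t-\nu\|_1=O(|t|)\,\|\nu\|_W$.

**Lemma 4.** *Let $Q$ be any distribution on $[0,M]$. Suppose that truthful grading minimizes $\mathrm E[k]$ for this $Q$ and every error density in $\mathcal N$. Then, for all perturbations $\zeta$ and all $n\in W$,*

$$\iint k(q;x)\sum_{i=1}^m\frac{\partial}{\partial x_i}\Big[\zeta(x_i)\prod_{j=1}^m n(x_j-q_j)\Big]\,dx\,dQ^m(q)=0. \tag{3}$$

*Proof.* For $n\in\mathcal N$, the expected loss of the strategy $s+t\zeta(s)$ has a minimum at $t=0$. By (2), its derivative there is minus the left side of (3). Lemma 3 extends the identity to $W$. ∎

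### 5.2 Three Submissions

We call a function on $\mathbb R^3$ *ordinal* if it depends only on the order of its arguments. We call it *alternating* if it changes sign whenever two arguments are exchanged.

**Theorem 2.** *Let the loss of $u$ be bounded and depend on at most three submissions. Suppose that truthful grading is a best response for every $Q$ as in Definition 1 and every $n_u\in\mathcal N$. Then, for every $q\in[0,M]^3$, the function $k(q;\cdot)$ is equal almost everywhere to an ordinal function.*

*Consequently, for all $Q$ and $n_u$ as in Definition 1, every continuously differentiable strategy $g=f(s)$ with $f'>0$ has the same expected loss as the truthful strategy.*

*Proof.* We take $m=3$, adding unused submissions if necessary.

**Step 1: a decomposition.** Mixing a finitely supported $Q$ with an arbitrarily small amount of the uniform distribution on $[0,M]$ gives a distribution allowed by Definition 1. Since $k$ is bounded, truthful grading is also optimal for finitely supported $Q$.

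Apply Lemma 4 to a distribution with three distinct atoms $q_1,q_2,q_3$ and weights $w_1,w_2,w_3$. The left side of (3) is a homogeneous cubic in the weights, so its coefficient of $w_1w_2w_3$ vanishes. By the symmetry of $k$, the inner integral in (3) vanishes at $q=(q_1,q_2,q_3)$. If the six differences $q_i-q_j$, $i\ne j$, are distinct, Lemma 5 of the Appendix gives

$$k(q;x)=R_q(x)+A_q(x-q)\quad\text{for almost all }x, \tag{4}$$

with $R_q$ ordinal, $A_q$ alternating, and $|R_q|\le13\|k\|_\infty$.

Any other triple $q$ is a limit of such triples. Along a subsequence, the six values of the ordinal parts converge. By the continuity of $k$ in $q$, the alternating parts then converge locally in $L^1$. So (4) holds for every $q$, including triples with repeated entries.

**Step 2: a family of ties.** Fix $q_1<q_2<q_3$ such that $(q_3-q_1)/\Delta$ is irrational, where $\Delta=q_2-q_1$. Let $Q$ be uniform on these three points, and let $n\in\mathcal N$. Write

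$$A[\nu_1,\nu_2,\nu_3]=\int A_q(e)\,\nu_1(e_1)\,\nu_2(e_2)\,\nu_3(e_3)\,de .$$

This is a continuous alternating form on $L^1$.

Let $f$ be an admissible increasing diffeomorphism, and let $\nu_i$ be the density of $f(q_i+\varepsilon)-q_i$, where $\varepsilon$ has density $n$. The contribution of the ordinal parts of (4) to the expected loss does not depend on $f$. The alternating part of a triple with a repeated quality has expectation zero, since two of its arguments are i.i.d. As $A[n,n,n]=0$, the excess loss of $f$ over truthful grading is

$$\tfrac{6}{27}\,A[\nu_1,\nu_2,\nu_3]\ \ge\ 0. \tag{5}$$

Now take $f(s)=s+p(s)$, where $p$ is smooth, has period $\Delta$, and satisfies $|p'|<1$. Then $\nu_1=\nu_2$, so (5) is zero. Thus $f$ is also a best response.

**Step 3: the first-order condition at a tie.** Compose this $f$ with $x\mapsto x+t\zeta(x)$, and differentiate (5) at $t=0$. Writing $\zeta_i=\zeta(q_i+\cdot)$, and using (2) and $\nu_1=\nu_2$, we get

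$$A\big[((\zeta_1-\zeta_2)\nu_1)',\ \nu_1,\ \nu_3\big]=0 .$$

For any $\chi\in C_c^\infty$, the formula $\zeta(q_1+e)=\sum_{j\ge0}\chi(e+j\Delta)$ defines a perturbation with $\zeta_1-\zeta_2=\chi$. Since $\nu_1$ is smooth and positive, $(\chi\nu_1)'$ ranges over all test functions with zero integral. We also have $A[\nu_1,\nu_1,\nu_3]=0$. Therefore

$$A[\psi,\nu_1,\nu_3]=0\qquad\text{for all }\psi\in L^1. \tag{6}$$

**Step 4: the alternating part vanishes.** Fix $\psi$, and let $B(b,c)=\int A_q(a,b,c)\,\psi(a)\,da$. This function is bounded and antisymmetric. Replace $p$ by $tp$ in (6), and differentiate at $t=0$. With $r=p(q_1+\cdot)-p(q_3+\cdot)$, antisymmetry gives

$$\iint B(b,c)\,(rn)'(b)\,n(c)\,db\,dc=0 .$$

By Lemma 3 this holds for all $n\in W$. By polarization, the symmetric part of the distribution $r(b)\,\partial_bB$ is zero. Since $B$ is antisymmetric, this says that

$$r(b)\,\partial_bB=r(c)\,\partial_cB .$$

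The identity is linear in $p$, so we may take $p(s)=\exp(2\pi\mathrm i js/\Delta)$ for $j=1,2$. By irrationality, $r$ is then a nonzero multiple of $p$. With $z=\exp(2\pi\mathrm i(b-c)/\Delta)$, we obtain

$$z\,\partial_bB=\partial_cB=z^2\,\partial_bB .$$

Dividing the outer terms by $z$ yields $\partial_bB=z\,\partial_bB=\partial_cB$. So $B$ is a function of $b+c$. It is then both symmetric and antisymmetric, and hence zero. As $\psi$ was arbitrary, $A_q=0$ almost everywhere.

The triples of Step 2 and their permutations are dense in $[0,M]^3$, so the first claim follows by continuity in $q$. For the second claim, $f$ preserves the order of the grades, and the resulting grades have a joint density given $q$. ∎

*Example.* For any $\delta>0$, the strategy $f(s)=M-\delta/(1+\exp s)$ puts every grade within $\delta$ of the maximum. Under any loss covered by Theorem 2, it is a best response to truthful peers whenever truthful grading is. Under $l_{\mathit{swap}}$, it is strictly worse than truthful grading in every instance. The number four in Theorem 1 is therefore optimal among bounded losses.

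### 5.3 Continuous Losses

The terms $\tau_{uv}$ are discontinuous. The next theorem shows that a bounded loss needs some discontinuity, even if it uses the grades of the whole class.

**Theorem 3.** *Let the loss of $u$ be bounded, depend on any finite number $m$ of submissions, and be continuous in her own grades. Fix $Q_0$ as in Definition 1. Suppose that, when reviewing is free, truthful grading is a best response for every $n_u\in\mathcal N$ and every $Q$ with the same support, mean and variance as $Q_0$.*

*Then, under $Q_0$, the expected loss of truthful grading is the same for all distributions of her errors. Moreover, for every error distribution and every reviewing cost $C>0$, reporting a constant plus suitable noise without reading is strictly better than reviewing and grading truthfully.*

*Proof.* Let $J(Q,N)$ be the expected loss of truthful grading when the qualities have law $Q$ and the errors of $u$ have an arbitrary law $N$. The function $k$ is now jointly continuous, so $J$ is continuous under weak convergence.

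Let $Q$ have finitely many atoms in the support of $Q_0$, and the same mean and variance as $Q_0$. The hypothesis applies to its proper mixtures with $Q_0$. In the limit, Lemma 4 gives (3) for $Q$.

Let $N$ have distinct atoms $e_1,\dots,e_r$, with weights $w_j$. Let $N_t$ be its image under multiplication by $t\in[0,1]$. For all but finitely many $t$, the points $q+te_j$ are distinct, where $q$ ranges over the atoms of $Q$. Consider a closed interval of such $t$, and a smooth density $\beta$ supported close enough to zero that its translates to these points have disjoint supports throughout the interval. Put

$$n_t=\sum_jw_j\,\beta(\cdot-te_j).$$

For each $t$, choose a perturbation $\zeta$ equal to $e_j$ on the translate at $q+te_j$, for all $q$ and $j$. Then

$$\partial_t\,n_t(x-q)=-\partial_x\big[\zeta(x)\,n_t(x-q)\big]$$

for every atom $q$. By (3), $J(Q,n_t)$ is constant on the interval. Shrinking the support of $\beta$, we find that $J(Q,N_t)$ is constant there too. Continuity at the exceptional values of $t$ gives $J(Q,N)=J(Q,\delta_0)$, where $\delta_0$ is the point mass at zero.

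Finitely supported laws $N$ are weakly dense. Also, $Q_0$ is a weak limit of distributions $Q$ as above: split its support into short intervals, and use Carathéodory's theorem to match the mass and the first two moments on each with finitely many atoms. Hence $J(Q_0,N)=J(Q_0,\delta_0)$ for all $N$.

Finally, let $N$ be the centered Gaussian with variance $\eta^2$. Its translates by $q\in[0,M]$ and by $M$ differ by at most $M/\eta$ in total variation. Reporting $M$ plus noise of law $N$ therefore has expected loss at most

$$J(Q_0,\delta_0)+2mM\|k\|_\infty/\eta .$$

For large $\eta$, the excess over truthful grading is less than $C$. ∎

## 6 Conclusions

With additive, strictly log-concave errors and admissible strategies, a bounded prior-free loss needs exactly four submissions to elicit grades up to affine maps. With three, it can elicit only their order. If it is continuous and always has the truthful equilibrium, it cannot pay for reviewing at all.

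Our scheme makes truthful grading a best equilibrium, but does not eliminate worse ones. Like the unsupervised scheme of [1], it is not individually fair. We have not considered students who choose their four grades jointly. The lower bounds use errors supported on the whole real line, and Theorem 2 requires truthfulness for all quality distributions of Definition 1. We leave open whether Corollary 1, which uses known moments and unbounded terms, can be achieved with fewer than four submissions.

## APPENDIX

The next lemma solves the first-order condition for three submissions. Derivatives are taken in the sense of distributions, and functions are identified when they agree almost everywhere.

**Lemma 5.** *Let $q\in\mathbb R^3$ be such that the six differences $q_i-q_j$, $i\ne j$, are distinct. Let $k:\mathbb R^3\to\mathbb R$ be bounded and measurable, and suppose that*

$$\int k(x)\sum_{i=1}^3\frac{\partial}{\partial x_i}\Big[\zeta(x_i)\prod_{j=1}^3n(x_j-q_j)\Big]dx=0\qquad\text{for all }\zeta,n\in C_c^\infty. \tag{7}$$

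*Then $k(x)=R(x)+A(x-q)$, where $R$ is ordinal, $|R|\le13\|k\|_\infty$, and $A$ is alternating.*

*Proof.* Let $\kappa(e)=k(q+e)$. For a permutation $\pi$, let $\kappa_\pi(e)=\kappa(e_{\pi(1)},e_{\pi(2)},e_{\pi(3)})$, and let $P_\pi$ be the permutation matrix with ones at the positions $(i,\pi(i))$. Define

$$K(e)=\sum_\pi\kappa_\pi(e)P_\pi,\qquad S(e)=\sum_\pi\kappa_\pi(e),\qquad x_{ij}=q_i+e_j .$$

Every row and every column of $K$ sums to $S$. Exchanging $e_j$ and $e_{j'}$ exchanges columns $j$ and $j'$ of $K$. We write $\partial_j$ for $\partial/\partial e_j$.

By (7), the distribution $\sum_i\zeta(q_i+e_i)\,\partial_i\kappa$ annihilates every product $n(e_1)n(e_2)n(e_3)$. By polarization and the density of sums of product test functions, its six permuted copies add up to zero. That is,

$$\sum_{i,j}\zeta(x_{ij})\,\partial_jK_{ij}=0\qquad\text{for all }\zeta\in C_c^\infty. \tag{8}$$

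A *wall* is a plane $x_{ij}=x_{i'j'}$ with $i\ne i'$ and $j\ne j'$. We say that it *involves* the positions $(i,j)$ and $(i',j')$. Its *label* is the unique permutation with $\pi(i)=j$ and $\pi(i')=j'$. By the hypothesis on $q$, there are 18 distinct walls, in three parallel families. The components of their complement are the *cells*. Cells are convex, and both cells and walls are invariant under translation along $(1,1,1)$.

**Step 1: $\partial_jK_{ij}=0$ outside the walls that involve $(i,j)$.** Consider a point at which $x_{ij}$ differs from the other eight numbers. Choose $\zeta$ equal to one near $x_{ij}$ and zero near the others. Then (8) gives $\partial_jK_{ij}=0$ near that point.

It remains to treat the planes $e_j=e_{j'}$. On almost every line in direction $j$, the bounded function $K_{ij}$ is a step function with at most six jumps. So $\partial_jK_{ij}$ is a sum of measures with bounded densities on six planes.

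Consider a point of the plane $e_j=e_{j'}$ that lies on no wall and has a different third coordinate. There, $x_{ij}=x_{ij'}$ differs from the other seven numbers, so (8) gives $\partial_jK_{ij}+\partial_{j'}K_{ij'}=0$ nearby. Exchanging $e_j$ and $e_{j'}$ fixes the plane pointwise, and maps one of these two measures to the other. They are therefore equal on the plane, and both vanish there.

**Step 2: $K$ is constant on each cell, and across a wall with label $\pi$ it changes by $P_\pi$ times the jump of $S$.** On a cell, $\partial_jS=\sum_i\partial_jK_{ij}=0$ for all $j$, so $S$ is constant. Let $\{j,j',j''\}=\{1,2,3\}$, and let $\theta=\partial_{j'}K_{ij}$. On the cell we have $\partial_j\theta=0$, and

$$\partial_{j''}\theta=\partial_{j'}\partial_{j''}(S-K_{ij'}-K_{ij''})=0 .$$

By convexity, $\theta$ depends only on $e_{j'}$ throughout the cell.

The cell containing the origin is invariant under permutations of the coordinates. Exchanging $e_j$ and $e_{j''}$ shows that $\partial_{j'}K_{ij}=\partial_{j'}K_{ij''}$ there. The sum of these two derivatives is $\partial_{j'}(S-K_{ij'})=0$. So both vanish, and $K$ is constant on this cell.

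Now suppose that $K$ is constant on some cell, and cross one of its facets into an adjacent cell. Let the wall involve $(i,j)$ and $(i',j')$, let $\pi$ be its label, and let $\delta$ be the jump of $S$. Directions $j$ and $j'$ are both transversal to the wall. By Step 1, the other four entries of columns $j$ and $j'$ keep their values near the facet. The row and column sums then force $K$ to change by exactly $\delta P_\pi$.

Thus, in the new cell, each derivative $\theta$ as above vanishes near the facet. Each $\theta$ depends on a single coordinate, and every coordinate takes all real values along the facet. Hence each $\theta$ vanishes on the whole new cell. All cells are reached in this way.

**Step 3: the jumps are constant on half-walls.** The three walls with label $\pi$ meet in the line

$$L_\pi=\{x_{1\pi(1)}=x_{2\pi(2)}=x_{3\pi(3)}\}.$$

At most one wall of each parallel family passes through any line, so no other wall contains $L_\pi$.

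Consider a line where walls meet, other than the lines $L_\pi$. The two or three walls through it have distinct labels. A small loop around the line crosses each of them twice, in opposite directions, and the total change of $K$ along the loop is zero. Any three distinct $3\times3$ permutation matrices are linearly independent. By Step 2, each wall therefore carries the same jump of $S$ on both sides of the line.

It follows that the jump of $S$ across a wall with label $\pi$ is constant on each of the two halves into which $L_\pi$ divides that wall.

**Step 4: removing an ordinal function removes all the jumps.** The six cells around $L_{\mathrm{id}}$ correspond to the six orders of the coordinates of $q+e$. Let $R_0$ be the ordinal function with $R_0(q+e)=S(e)$ near this line. Then $|R_0|\le6\|k\|_\infty$.

Ordinal functions are unchanged when an increasing map is applied to all their arguments, so by (2) they satisfy (7). Steps 1–3 therefore apply to $\tilde k=k-R_0$. Denote the corresponding objects by $\tilde\kappa,\tilde K,\tilde S$.

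For $\pi\ne\mathrm{id}$, the function $R_0(x_{1\pi(1)},x_{2\pi(2)},x_{3\pi(3)})$ jumps only on walls with label $\pi$, so it is constant near $L_{\mathrm{id}}$. Hence $\tilde S$ is constant near $L_{\mathrm{id}}$. By Step 3, it has no jump on any wall with label $\mathrm{id}$. The function $\tilde S$ is symmetric, and permutations of the coordinates act transitively on the labels. So $\tilde S$ has no jumps at all, and by Step 2, $\tilde K$ is constant on $\mathbb R^3$.

If $\sigma$ is the transposition that fixes $i$, then $\tilde\kappa+\tilde\kappa_\sigma=\tilde K_{ii}$ is constant. Summing over the permutations of the arguments shows that this constant is $\tilde S/3$. Thus $A=\tilde\kappa-\tilde S/6$ is alternating. Finally, set $R=R_0+\tilde S/6$. Since $|\tilde S|/6\le\|\tilde k\|_\infty\le7\|k\|_\infty$, we have $|R|\le13\|k\|_\infty$. ∎
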